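# When is Pinsker's estimator efficient in non-Gaussian regression?

Claude

*Autonomous unpublished manuscript*

**Abstract** We study nonparametric regression in continuous time with Lévy noise, observed through a growing number of linear statistics. We ask when Pinsker's weighted least squares estimator is asymptotically minimax for the given noise distribution. For noise with a Gaussian component and bounded jumps in the observation space, we find an explicit necessary and sufficient condition, valid for arbitrary ellipsoids and bases. It says that Pinsker's filter must asymptotically commute with the higher cumulants of the noise. We also treat independent errors with an arbitrary distribution of finite variance. Over a Sobolev ellipsoid, efficiency forces this distribution to be infinitely divisible. Unless it is Gaussian, efficiency also forces the filter to be asymptotically diagonal. Under a standard regularity condition, these two properties are sufficient.

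**Keywords** Regression model · Lévy process · Asymptotic efficiency · Pinsker constant · Infinite divisibility · Least favourable prior

## 1 Introduction

### 1.1 Problem

Consider the model
$$
dy_t=S(t)\,dt+\varepsilon\,d\xi_t,\qquad 0\le t\le1. \tag{1}
$$
Here $(\xi_t)$ is a centred Lévy process with Gaussian variance $\sigma^2$ and Lévy measure $\Pi$, normalized by $\sigma^2+\Pi(x^2)=1$. The signal belongs to
$$
\Theta=\Big\{S=\sum_j s_j\varphi_j:\ \sum_j a_js_j^2\le \mathbf r\Big\}, \tag{2}
$$
where $(\varphi_j)$ is an orthonormal system in $\mathcal L_2[0,1]$ and $0<a_j\uparrow\infty$.

If the whole path is recorded, the jumps can be seen and subtracted, and the problem becomes Gaussian. A receiver, however, records finitely many integrals $\int h_k\,dy$, such as increments or Fourier coefficients. We denote by
$$
\mathcal R^*_\varepsilon=\inf_{\widetilde S}\ \sup_{S\in\Theta}\ \mathbf E_S\int_0^1(\widetilde S-S)^2dt
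$$
the minimax risk over all estimators based on these integrals. The estimators may use the noise distribution.

The maximal risk $\mathbf D_\varepsilon$ of Pinsker's linear estimator depends on the noise only through its variance. Our problem is to determine exactly when $\mathcal R^*_\varepsilon\sim\mathbf D_\varepsilon$ as $\varepsilon\to0$.

### 1.2 Motivations

For Gaussian noise this equivalence is the theorem of Pinsker (1980); see Allard (2025) for a quantitative form. Its extensions to continuous time models with jumps take their lower bounds from the Gaussian case. Konev and Pergamenshchikov (2012) and Beltaief et al. (2020) maximize the risk over a family of noises that includes Gaussian noise. Pchelintsev et al. (2022), whose paper is our starting point, let the variance of the jumps tend to zero. These results do not decide whether weighted least squares is efficient for a given noise whose jumps carry a fixed share of the variance.

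The answer can be negative. In classical Sobolev regression with regular independent errors, the sharp bound involves the Fisher information in place of the variance (Golubev and Nussbaum 1990; Efromovich 1996).

The closest work on the mechanism behind our question concerns exact linearity of Bayes estimators in a fixed dimension (Kagan et al. 1973; Akyol et al. 2012). Linearity is equivalent to a differential equation for characteristic functions. Akyol et al. note that scalar infinitely divisible noise has a matching prior at every signal-to-noise ratio, and that further constraints arise for vectors. We use both the equation and the scalar prior. Asymptotic minimaxity requires only approximate linearity, on average over a growing number of coordinates, so it calls for estimates that do not depend on the dimension.

### 1.3 Main contributions

Theorem 1 shows that efficiency is equivalent to the smallness of one explicit double integral against the Lévy measure. Theorem 2 shows that, among independent errors, the infinitely divisible laws are exactly those for which Pinsker's theorem over Sobolev ellipsoids holds in some basis. To our knowledge, neither characterization was known.

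Sufficiency in Theorem 1 comes from a non-Gaussian prior with dependent coordinates. We take a single Lévy process generated by the noise and stop each coordinate at a time close to its Pinsker variance. Necessity comes from the symmetry of second derivatives of the logarithmic characteristic function under a least favourable prior. This symmetry eliminates the unknown prior and leaves a condition on the noise.

### 1.4 Organization of the paper

Sections 2 and 3 give the conditions and the estimator, and Sect. 4 states the theorems. Sections 5 and 6 contain examples and an application to band-limited channels. The prior is constructed in Sect. 7, the two main estimates are obtained in Sect. 8, and the theorems are proved in Sect. 9. Three lemmas are deferred to the Appendix.

## 2 Main conditions

Take $h_1,\dots,h_N$ orthonormal, let $H$ be their span, and put $K(s,t)=\sum_kh_k(s)h_k(t)$. With $\theta=S/\varepsilon$, the data form the vector
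$$
Y=\varepsilon^{-1}\sum_{k\le N}\Big(\int h_k\,dy\Big)h_k=P_H\theta+\xi, \tag{3}
$$
where $P_H$ is the orthogonal projection. The noise $\xi\in H$ has characteristic exponent
$$
\psi(u)=-\tfrac12\langle\Sigma u,u\rangle+\int\big(e^{i\langle u,v\rangle}-1-i\langle u,v\rangle\big)\nu(dv),
\qquad \Sigma+\int v\otimes v\,\nu(dv)=I. \tag{4}
$$
In model (1), $\Sigma=\sigma^2I$ and $\nu$ is the image of $\Pi(dx)dt$ under $(x,t)\mapsto xK(\cdot,t)$. We use only (3) and (4), so any centred infinitely divisible vector with identity covariance is allowed. The receiver, the noise and the ellipsoid may all depend on $\varepsilon$.

**C₁)** *There is $\sigma_0>0$, independent of $\varepsilon$, such that $\Sigma\ge\sigma_0^2I$.*

**C₂)** *There is $R<\infty$, independent of $\varepsilon$, such that $\nu$ is carried by $\{|v|\le R\}$.*

For model (1), condition C₂ means that $x^2K(t,t)\le R^2$ for $\Pi(dx)dt$-almost all $(x,t)$.

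We also consider the *model with independent errors*. In it, $H=\mathbb R^N$ has canonical basis $(e_k)$, and $Y=\theta+\xi$. The coordinates $\xi_k$ are i.i.d. with a fixed law of mean zero and variance one, which need not be infinitely divisible. The ellipsoid is (2) with $j\le N$ and an arbitrary orthonormal basis $(\varphi_j)$ of $\mathbb R^N$, and the loss is squared Euclidean distance. For one implication we need a condition of a type usual in minimax lower bounds (see Tsybakov 2009).

**C₃)** *There is $p_*<\infty$ such that the Kullback–Leibler divergence of the law of $\xi_1+v$ from that of $\xi_1$ is at most $p_*v^2$ for all $v\in\mathbb R$.*

This holds for the Laplace, logistic and Student laws, and for every law with a Gaussian component.

We write $|\cdot|$ for Hilbert norms, including Hilbert–Schmidt norms of operators and tensors, and $\|V\|=(\mathbf E|V|^2)^{1/2}$. Since $\int v\otimes v\,d\nu\le I$, we have the mutually dual Bessel inequalities
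$$
\int|Av|^2\nu(dv)\le|A|^2,\qquad \Big|\int a(v)\otimes v\,\nu(dv)\Big|^2\le\int|a(v)|^2\nu(dv) \tag{5}
$$
for every linear map $A$ and Hilbert-valued function $a$.

## 3 Estimation procedures

Let $\mu$ solve $\sum_j\sqrt{a_j}(\mu-\sqrt{a_j})_+=\mathbf r/\varepsilon^2$, and put
$$
\gamma_j=(1-\sqrt{a_j}/\mu)_+,\qquad b_j=1-\gamma_j,\qquad d=\sum_j\gamma_j,\qquad \rho=\sum_jb_j\gamma_j .
$$
Let $n_*$ be the number of positive weights and $H_*=\operatorname{span}(\varphi_1,\dots,\varphi_{n_*})$. Throughout we assume that $H_*\subset H$, so that Pinsker's estimator can be computed, and that $d\to\infty$. The latter is automatic when $(a_j)$ and $\mathbf r$ are fixed.

Define
$$
\Gamma=\sum_j\gamma_j\,\varphi_j\otimes\varphi_j,\qquad B=I-\Gamma,\qquad \widehat S=\varepsilon\Gamma Y .
$$
We have $b_j^2\le a_j/\mu^2$, with equality for $j\le n_*$, and $\rho=\mathbf r/(\varepsilon\mu)^2$. Therefore
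$$
\{\theta\in H_*:|B\theta|^2\le\rho\}\ \subset\ \varepsilon^{-1}\Theta\ \subset\ \{\theta:|B\theta|^2\le\rho\}. \tag{6}
$$
The risk of $\widehat S$ is $\varepsilon^2(|B\theta|^2+|\Gamma|^2)$, and $\rho+|\Gamma|^2=d$. Its maximum over $\Theta$ is thus $\mathbf D_\varepsilon=\varepsilon^2d$. We call $\widehat S$ *efficient* if $\mathcal R^*_\varepsilon/\mathbf D_\varepsilon\to1$.

## 4 Main results

Put
$$
W(v,w)=\langle\Gamma v,\Gamma w\rangle\langle v,w\rangle-\langle\Gamma v,w\rangle^2
$$
and
$$
\Delta=\iint W(v,w)\big(e^{\langle v,Bw\rangle}-1\big)\,\nu(dv)\nu(dw). \tag{7}
$$
Under C₂, expanding the exponential gives $\Delta=\sum_{n\ge1}\Delta_n/n!$, where
$$
\Delta_n=\iint W(v,w)\langle v,Bw\rangle^n\,d\nu\,d\nu
=\frac12\Big|\int(\Gamma v\otimes v-v\otimes\Gamma v)\otimes(B^{1/2}v)^{\otimes n}\,\nu(dv)\Big|^2. \tag{8}
$$
So $\Delta_n\ge0$. It measures the failure of $\Gamma$ to commute with the noise cumulant of order $n+2$.

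**Theorem 1** *Assume C₁ and C₂ in the model (3)–(4). Then $\widehat S$ is efficient if and only if*
$$
\lim_{\varepsilon\to0}\Delta/d=0. \tag{9}
$$
*Necessity holds without C₁.*

For independent errors, write $\Gamma_{kl}=\langle\Gamma e_k,e_l\rangle$ and
$$
\Lambda=\sum_{k\ne l}\Gamma_{kl}^2 .
$$

**Theorem 2** *In the model with independent errors, let $a_j=j^\alpha$, with $\alpha>0$ and $\mathbf r$ fixed. The dimension $N\ge n_*$ and the basis may depend on $\varepsilon$ in any way.*

1. *If $\widehat S$ is efficient, then $\xi_1$ is infinitely divisible. Moreover, either $\xi_1$ is Gaussian or $\Lambda=o(d)$.*
2. *If $\xi_1$ is infinitely divisible and $\Lambda=0$, then $\widehat S$ is efficient.*
3. *Under C₃, the estimator $\widehat S$ is efficient if and only if either $\xi_1$ is Gaussian, or $\xi_1$ is infinitely divisible and $\Lambda=o(d)$.*

**Remark 1** In the sequence model, where $\varphi_j=e_j$, Pinsker's theorem therefore holds if and only if the errors are infinitely divisible. It holds, with the variance in the constant, for Laplace errors and for centred Poisson or gamma errors. For bounded errors it fails in every basis.

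**Remark 2** With $\nu=0$, Theorem 1 gives the known Gaussian theorem for every fixed ellipsoid (2). Our prior is supported on $H_*$, so in this case the lower bound also holds when the whole path is observed. Adding an independent jump process cannot decrease the minimax risk. Hence condition A₂ of Pchelintsev et al. (2022) can be dropped from their efficiency theorem, which in particular holds for $a_j=e^j$.

## 5 Examples

### 5.1 Short jumps and jumps along eigenvectors

By (5) and (8), $\Delta_n\le R^{2(n-1)}\int W(v,v)\,d\nu$. Consequently
$$
\Delta\le e^{R^2}\int|v|^2\operatorname{dist}^2(\Gamma v,\mathbb Rv)\,\nu(dv). \tag{10}
$$
Under C₁ and C₂, this gives efficiency in each of the following cases:

- $\Pi(x^2)\to0$ in model (1);
- the jumps of $\xi$ in $H$ tend to zero uniformly in norm;
- every jump is an eigenvector of $\Gamma$.

In the last two cases the jumps may carry any fixed share of the variance smaller than one.

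### 5.2 Sampled observations

Suppose that the $\xi_k$ are i.i.d. with a fixed infinitely divisible law having a Gaussian component, bounded jumps and cumulants $c_n$. Normalized increments of (1) have this form for a suitably scaled $\Pi$. Formula (8) becomes
$$
\Delta_n=c_{n+2}^2\sum_{k\ne l}\Gamma_{kl}^2\big((1-\Gamma_{kk})^n-(-\Gamma_{kl})^n\big).
$$
Split $N\to\infty$ coordinates into pairs, and let $P$ project onto the vectors that are constant on each pair. Choose the ellipsoid so that $\Gamma=(1-b)P$ with $b\to0$. Then
$$
\Delta/d\to\sum_{n\text{ odd}}\frac{c_{n+2}^2}{2^n\,n!}.
$$
Thus $\widehat S$ is efficient exactly when the errors are symmetric, although the jumps are far from being eigenvectors. This is the familiar exception for samples of size two in the characterization of the normal law by the optimality of the mean (Kagan et al. 1973). It shows that $\Delta$ cannot be replaced in (9) by the bound (10).

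## 6 Signal estimation in band-limited channels

Let $Z$ be a fixed centred Lévy process of unit variance, with a Gaussian component and a nonzero, compactly supported Lévy measure. Observe a periodic signal in the noise $Z$ over $T$ periods, and average the periods. This gives (1) with $\varepsilon=T^{-1/2}$ and with $(\xi_t)$ distributed as $(\varepsilon Z_{Tt})$. Let $(\varphi_j)$ be the trigonometric basis, and let the receiver record the first $N=2p+1\ge n_*$ coefficients.

**Corollary 1** *For fixed $\mathbf r$ and coefficients $a_j=j^\alpha$ or $a_j=e^{2\kappa j^\alpha}$, with $\alpha,\kappa>0$, the estimator $\widehat S$ is efficient if and only if $N=o(T)$.*

*Proof* Here $K(t,t)=N$, so $|v|^2\le CN/T$ on the support of $\nu$. If $N=o(T)$, then (10) and (5) give (9).

Otherwise, pass to a subsequence and discard coefficients so that $N\asymp T$. This is possible because $n_*=o(T)$, and it can only increase $\mathcal R^*_\varepsilon$. Now C₂ holds and $\Pi(x^4)\asymp1/T$. With $K_m(s,t)=\sum_j\gamma_j^m\varphi_j(s)\varphi_j(t)$,
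$$
\Delta_2=\Pi(x^4)^2\iint(K_2K-K_1^2)(K-K_1)^2\,ds\,dt .
$$
We have $|K_1|,|K_2|\le2d$, $\iint K^2=N$ and $\iint(K-K_1)^2\le N$. So the double integral differs from $\iint K_2K^3$ by at most $12d^2N$.

Each integer in $[-p,p]$ is a sum of three integers from this interval in at least $(p+1)^2$ ways. Hence $\iint K_2K^3\ge N^2|\Gamma|^2/4$. For both families of coefficients, $|\Gamma|^2\asymp d=o(T)$. Therefore $\Delta\ge\Delta_2/2\ge cd$ for some $c>0$ and all large $T$, and Theorem 1 applies. □

## 7 Prior distribution

Fix $0<\eta<1$. Complete $\varphi_1,\dots,\varphi_{n_*}$ to an orthonormal basis of $H$, and use coordinates in this basis, with $\gamma_j=0$ for $j>n_*$. Put
$$
g_j=\begin{cases}0,&\text{if }\rho<d^{1/4}\text{ and }b_j>d^{-1/2},\\ (1-\eta)\gamma_j,&\text{otherwise,}\end{cases}
$$
and set $\beta_j=1-g_j$, $\tau_j=g_j/\beta_j$ and $\delta_j=\gamma_j-g_j$. The weights $\gamma_j$ covered by the first case sum to at most $d^{3/4}$. Thus
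$$
\sum\delta_j\le\eta d+d^{3/4},\qquad \sum\delta_j^2\le\eta^2d+d^{3/4},\qquad \tau_j\le\gamma_j/\eta,\qquad b_j\tau_j\le g_j. \tag{11}
$$

Let $L$ be an $H$-valued Lévy process, independent of $\xi$, with $L(1)$ distributed as $\xi$. Our prior for $\theta$ is the law of the vector $X\in H_*$ with coordinates
$$
X_j=L_j(\tau_j). \tag{12}
$$
Equivalently, $X=\int_0^\infty P_s\,dL(s)$, where $P_s$ projects onto the coordinates with $\tau_j>s$. Therefore $X$ is infinitely divisible, its jumps have norm at most $R$, and its covariance is $\operatorname{diag}(\tau_j)$. Its Gaussian covariance $\int P_s\Sigma P_s\,ds$ is at least $\sigma_0^2\operatorname{diag}(\tau_j)$.

For $\mathbf j=(j_0,\dots,j_n)$, let $\kappa_{\mathbf j}$ be the joint cumulant of $\xi_{j_0},\dots,\xi_{j_n}$. By independence of increments,
$$
\operatorname{cum}(X_{j_0},\dots,X_{j_n})=\kappa_{\mathbf j}\min_{0\le l\le n}\tau_{j_l}. \tag{13}
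$$

## 8 Properties of the prior distributions

We first bound the Bayes risk of the prior (12).

**Proposition 1** *Assume C₁ and C₂. Let $X$ be given by (12), and let $Y=X+\xi$. For $d\ge1$,*
$$
\|X-\mathbf E(X|Y)\|^2\ge d-C\big(\sqrt{d\Delta}+\eta d+d^{7/8}\big),
$$
*where $C$ depends only on $R$ and $\sigma_0$.*

*Proof* Put $\zeta_j=X_j-g_jY_j=\beta_jX_j-g_j\xi_j$. Then $\mathbf E\zeta_j^2=g_j$, so the Bayes risk equals
$$
\sum_jg_j-\|\mathbf E(\zeta|Y)\|^2. \tag{14}
$$
Let $g_*=\min_lg_{j_l}$. By (13),
$$
\operatorname{cum}(\zeta_{j_0},Y_{j_1},\dots,Y_{j_n})=-\omega_{\mathbf j}\kappa_{\mathbf j},\qquad
\omega_{\mathbf j}=\frac{g_{j_0}-g_*}{1-g_*}\in[0,g_{j_0}].
$$
These cumulants vanish for $n=1$, because $\xi$ has identity covariance. The Gaussian covariance of $Y$ is at least $\sigma_0^2\operatorname{diag}(1/\beta_j)$. Lemma 3 therefore gives
$$
\|\mathbf E(\zeta|Y)\|^2\le\sum_{n\ge2}\frac{T_n}{n!\,\sigma_0^{2n}},\qquad
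T_n=\sum_{\mathbf j}\omega_{\mathbf j}^2\,\beta_{j_1}\cdots\beta_{j_n}\kappa_{\mathbf j}^2. \tag{15}
$$

If $\omega_{\mathbf j}>0$, the minimum $g_*$ is attained at some $l\ge1$, and for this $l$ we have $\omega_{\mathbf j}\beta_{j_l}=g_{j_0}-g_{j_l}$. Using the symmetry of $\kappa_{\mathbf j}$, we obtain
$$
\begin{aligned}
T_n&\le n\sum_{\mathbf j}\gamma_{j_0}|g_{j_0}-g_{j_1}|\,\beta_{j_2}\cdots\beta_{j_n}\kappa_{\mathbf j}^2\\
&\le n\sum_{\mathbf j}\gamma_{j_0}\Big(|\gamma_{j_0}-\gamma_{j_1}|\,b_{j_2}\cdots b_{j_n}+\sum_{l=0}^n\delta_{j_l}\Big)\kappa_{\mathbf j}^2 .
\end{aligned}
$$
The second inequality holds because $\beta_j=b_j+\delta_j$ and all the factors lie in $[0,1]$.

For $n\ge2$ we have $\kappa_{\mathbf j}=\int v_{j_0}\cdots v_{j_n}\,d\nu$. Hence (5) and (8) give, for any numbers $x_j$,
$$
\sum_{\mathbf j}x_{j_0}^2\kappa_{\mathbf j}^2\le R^{2(n-1)}\sum_jx_j^2,\qquad
\sum_{\mathbf j}(\gamma_{j_0}-\gamma_{j_1})^2b_{j_2}\cdots b_{j_n}\kappa_{\mathbf j}^2=2\Delta_{n-1}.
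$$
Since $\Delta_{n-1}\le(n-1)!\,\Delta$, the Cauchy–Schwarz inequality yields
$$
T_n\le nR^{n-1}\sqrt d\,\Big(\sqrt{2(n-1)!\,\Delta}+(n+1)R^{n-1}\big(\textstyle\sum_j\delta_j^2\big)^{1/2}\Big).
$$
Insert this in (15). Both resulting series converge, and (11) and (14) finish the proof. □

We now turn to arbitrary priors. Let $\xi$ be any centred vector with identity covariance, and let $\psi$ be a local logarithm of its characteristic function. Let $X\in H$ be bounded, centred and independent of $\xi$, with $\|BX\|^2\le d$. Put
$$
Y=X+\xi,\qquad \zeta=X-\Gamma Y=BY-\xi,\qquad \bar\zeta=\mathbf E(\zeta|Y). \tag{16}
$$
Let $f_Y$ be the characteristic function of $Y$. Call $u\in H$ *admissible* if $\mathbf E\langle u,Y\rangle^2\le1$; then $|f_Y(u)|\ge1/2$. For admissible $u$ and $q\in H$, define
$$
c(u,q)=\frac{\mathbf E\langle q,Y\rangle e^{i\langle u,Y\rangle}}{f_Y(u)},\qquad
h(u,q)=\frac{(\langle q,Y\rangle-c(u,q))\,e^{i\langle u,Y\rangle}}{f_Y(u)} .
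$$
Then $\mathbf Eh(u,q)=0$, $|c(u,q)|\le2\|\langle q,Y\rangle\|$ and $\|h(u,q)\|\le6\|\langle q,Y\rangle\|$. Finally, set
$$
\mathcal C(u,w)=\psi''(u)[w,B\Gamma w]-\psi''(u)[\Gamma w,Bw].
$$
This quantity does not involve the prior.

**Proposition 2** *Let $m$ be a measure on $H$ with $\int w\otimes w\,dm\le I$, and let $w\mapsto u_w$ be measurable with admissible values. Then*
$$
\Big|\int\mathcal C(u_w,w)\,m(dw)\Big|\le\|\bar\zeta\|\,\big(9\sqrt d+\|F\|\big),\qquad F=\int h(u_w,Bw)\,\Gamma w\ m(dw).
$$

*Proof* Let $\ell$ be a local logarithm of $f_Y$. By (16) and independence, for $p\in H$,
$$
i\,\mathbf E\big[\langle\bar\zeta,p\rangle e^{i\langle u,Y\rangle}\big]/f_Y(u)=\ell'(u)[Bp]-\psi'(u)[p].
$$
Differentiating in the direction $Bq$ gives
$$
\mathbf E\langle\bar\zeta,p\rangle h(u,Bq)=\psi''(u)[p,Bq]-\ell''(u)[Bp,Bq].
$$
The last term is symmetric in $p$ and $q$. Exchange them, subtract, and take $p=w$, $q=\Gamma w$:
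$$
\mathcal C(u,w)=\mathbf E\langle\bar\zeta,w\rangle h(u,B\Gamma w)-\mathbf E\langle\bar\zeta,\Gamma w\rangle h(u,Bw).
$$
The integral of the second term has modulus at most $\|\bar\zeta\|\|F\|$. By Cauchy–Schwarz and (5) for $m$, that of the first has modulus at most $6\|\bar\zeta\|\|\Gamma BY\|$. Finally, $\|\Gamma BY\|^2\le\|BX\|^2+|\Gamma|^2\le2d$. □

## 9 Proofs

### 9.1 Proof of Theorem 1: sufficiency

For the prior (12) we check that $\mathbf P(|BX|^2>\rho)\to0$. By (11), $\|BX\|^2\le(1-\eta)\rho$. If $\rho\ge d^{1/4}$, the variance bound in Lemma 2 and Chebyshev's inequality give
$$
\mathbf P(|BX|^2>\rho)\le\frac{2/\eta+R^2}{\eta^2d^{1/4}} .
$$
If $\rho<d^{1/4}$, only coordinates with $b_j\le d^{-1/2}$ are present. Then $\|BX\|^2\le\rho/(\eta\sqrt d)$, and Markov's inequality applies.

Lemma 2 and Proposition 1 now yield
$$
\liminf_{\varepsilon\to0}\mathcal R^*_\varepsilon/\mathbf D_\varepsilon\ge1-C\limsup_{\varepsilon\to0}\sqrt{\Delta/d}-C\eta .
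$$
Let $\eta\to0$. □

### 9.2 Proof of Theorem 1: necessity

By Lemma 1, there are priors as in (16) with $\|\bar\zeta\|=o(\sqrt d)$. Fix $M\ge1$ and put
$$
G=\{w:\ |w|\le R,\ \mathbf E\langle w,BX\rangle^2\le M\}.
$$
By (5), $\nu(G^c)\le d/M$. For real $\lambda$ with $|\lambda|\le(M+R^2)^{-1/2}$ and for $w\in G$, the point $u_w=\lambda Bw$ is admissible. From (4),
$$
\psi''(u)=-I-\int v\otimes v\,(e^{i\langle u,v\rangle}-1)\,\nu(dv),
$$
and therefore
$$
\mathcal C(\lambda Bw,w)=\int W(v,w)\big(e^{i\lambda\langle v,Bw\rangle}-1\big)\nu(dv). \tag{17}
$$
We apply Proposition 2 with $m=\nu|_G$. In this proof, $C$ depends only on $M$ and $R$.

*Step 1: $\|F\|^2\le Cd$.* We have $F=F_0(Y)$, where
$$
F_0(y)=\int_Gf_w(\langle Bw,y\rangle)\,\Gamma w\ \nu(dw),\qquad f_w(z)=\frac{(z-c_w)e^{i\lambda z}}{f_Y(u_w)},
$$
and $c_w=c(u_w,Bw)$ satisfies $|c_w|\le C$. For fixed $\varepsilon$ we also have $c_w=O(|w|)$. Thus the integral converges and defines an entire function of $y$.

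For real $z$ and $x$,
$$
|f_w(z+x)-f_w(z)|\le C|x|(1+|z|),\qquad |f_w^{(n)}(z)|\le Cn(1+|z|),\quad n\ge1.
$$
The first bound, the independence of $X$ and $\xi$, and (5) give
$$
\|F_0(Y)-F_0(\xi)\|^2\le C\int\mathbf E\langle w,BX\rangle^2\nu(dw)\le Cd. \tag{18}
$$
The $n$th derivative of $F_0$ is $\int_Gf_w^{(n)}(\langle Bw,y\rangle)\,\Gamma w\otimes(Bw)^{\otimes n}\nu(dw)$. So the second bound and (5) give
$$
\|D^nF_0(\xi)\|^2\le Cn^2R^{2(n-1)}\int|\Gamma w|^2\nu(dw)\le Cn^2R^{2(n-1)}d. \tag{19}
$$

We use the Poincaré inequality for infinitely divisible laws (Chen 1985; Houdré et al. 1998). For $\xi$ with exponent (4) and smooth $F_0$ with $F_0(\xi)$ square integrable, it states, after summing over coordinates, that
$$
\|F_0(\xi)-\mathbf EF_0(\xi)\|^2\le\|DF_0(\xi)\Sigma^{1/2}\|^2+\int\|F_0(\xi+v)-F_0(\xi)\|^2\nu(dv).
$$
The first term is at most $Cd$ by (19). By Taylor's formula, Minkowski's inequality and (5), the square root of the second is at most
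$$
\sum_{n\ge1}\frac{R^{n-1}}{n!}\|D^nF_0(\xi)\|\le C\sqrt d .
$$
Since $\mathbf EF=0$, these bounds and (18) prove the claim.

*Step 2: analytic continuation.* Consider the entire functions
$$
\Phi_\varepsilon(\lambda)=\frac1d\int_G\int W(v,w)\big(e^{i\lambda\langle v,Bw\rangle}-1\big)\nu(dv)\nu(dw).
$$
By (17), Proposition 2 and Step 1, they tend to zero at every point of a real interval around the origin.

They are also locally uniformly bounded. Indeed, (5) gives $\int|\langle v,w\rangle\langle v,Bw\rangle|\,\nu(dv)\le R^2$ and $\iint\langle\Gamma v,w\rangle^2d\nu\,d\nu\le d$. Together with $2|\langle\Gamma v,\Gamma w\rangle|\le|\Gamma v|^2+|\Gamma w|^2$, these imply
$$
\iint|W(v,w)\langle v,Bw\rangle|\,d\nu\,d\nu\le2R^2d .
$$
Hence $|\Phi_\varepsilon(\lambda)|\le2R^2|\lambda|e^{R^2|\lambda|}$ on $\mathbb C$. By Vitali's theorem, $\Phi_\varepsilon(-i)\to0$.

Finally, (5) gives $\int|W(v,w)|\,\nu(dv)\le2R^2$ for $|w|\le R$. Comparing with (7), we find
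$$
|\Delta/d-\Phi_\varepsilon(-i)|\le2R^2e^{R^2}\nu(G^c)/d\le2R^2e^{R^2}/M .
$$
Let $\varepsilon\to0$ and then $M\to\infty$. □

### 9.3 Proof of Theorem 2: necessity

Here $b_j=\min(1,j^{\alpha/2}/\mu)$, so that
$$
d\asymp\rho\asymp n_*\sim\mu^{2/\alpha}. \tag{20}
$$
We may assume that $\xi_1$ is not Gaussian. Take the priors of Lemma 1. From now on, subscripts $k,l$ refer to the canonical basis.

*Step 1: $\Lambda=o(d)$.* Let $f$ be the characteristic function of $\xi_1$, and put $\chi=-(\log f)''-1$ on $[-1,1]$. This function is continuous, $\chi(0)=0$, and $|\chi|$ is even. It does not vanish identically near zero, since otherwise $\xi_1$ would have Gaussian moments. For admissible $u$, direct calculation gives
$$
\mathcal C(u,e_k)=\sum_{l\ne k}\Gamma_{kl}^2\big(\chi(u_k)-\chi(u_l)\big). \tag{21}
$$

Fix $0<\eta<1$ and $M\ge1$. Let $P$ project onto the span of the $\varphi_j$ with $b_j<\eta$, and let $Q=I-P$. Then $\operatorname{tr}P\le C_\alpha\eta^{2/\alpha}d$ and $\|QX\|^2\le d/\eta^2$. Define
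$$
J=\{k:\ P_{kk}\le1/5,\ \ \mathbf E(QX)_k^2+\mathbf E(BX)_k^2\le M\}.
$$
By Markov's inequality,
$$
\#J^c\le\big(5C_\alpha\eta^{2/\alpha}+2/(\eta^2M)\big)d. \tag{22}
$$

For $k\in J$ put $v^k=Qe_k/Q_{kk}$. Its $k$th coordinate is one, and $|v^k-e_k|^2=P_{kk}/Q_{kk}\le1/4$. So its other coordinates have modulus at most $1/2$. Also $\mathbf E\langle v^k,Y\rangle^2\le3M$.

Let $\lambda$ be the smallest maximizer of $|\chi|$ on $[0,(3M)^{-1/2}]$. Then $\lambda>0$, the points $\lambda v^k$ are admissible, and
$$
c_0=|\chi(\lambda)|-\max_{|s|\le\lambda/2}|\chi(s)|>0
$$
does not depend on $\varepsilon$. By (21),
$$
\Big|\sum_{k\in J}\mathcal C(\lambda v^k,e_k)\Big|\ge c_0\sum_{k\in J}\sum_{l\ne k}\Gamma_{kl}^2. \tag{23}
$$

Apply Proposition 2 to the counting measure on $\{e_k:k\in J\}$. Then $F=\Gamma\sum_{k\in J}V_ke_k$, where
$$
V_k=\frac{(\xi_k+\zeta_k-c_k)\,e^{i\lambda(\xi_k+t_k)}}{f_Y(\lambda v^k)},\qquad
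t_k=\langle v^k-e_k,\xi\rangle+\langle v^k,X\rangle,
$$
and $c_k=c(\lambda v^k,Be_k)$ satisfies $|c_k|\le2\sqrt{M+1}$. Let $V_k^0$ be the same expression with $\zeta_k$ and $t_k$ replaced by zero. Then
$$
|V_k-V_k^0|\le2|\zeta_k|+2|\xi_k-c_k||t_k| .
$$
The variable $t_k$ is independent of $\xi_k$. Moreover, $\|\zeta\|^2\le2d$ and $\sum_{k\in J}\mathbf Et_k^2\le2\operatorname{tr}P+2d/\eta^2$. Thus $\sum_{k\in J}\|V_k-V_k^0\|^2=O(d)$.

The $V_k^0$ are independent and have bounded variances, so the total variance of $\sum_{k\in J}V_k^0\,\Gamma e_k$ is $O(|\Gamma|^2)$. Since $\mathbf EF=0$, we conclude that $\|F\|^2=O(d)$.

Proposition 2 now shows that the right side of (23) is $o(d)$. Each row outside $J$ contributes at most one to $\Lambda$. Letting $M\to\infty$ and then $\eta\to0$ in (22) proves $\Lambda=o(d)$.

*Step 2: infinite divisibility.* Fix $n\ge1$, and put $\gamma=1/(n+1)$ and $b=1-\gamma$. Every fixed neighbourhood of $\gamma$ contains at least $cd$ eigenvalues of $\Gamma$, for some $c>0$ and all small $\varepsilon$. By the inequality of Hoffman and Wielandt (1953), the squared Euclidean distance between the ordered eigenvalues and the ordered diagonal entries of $\Gamma$ is at most $\Lambda=o(d)$. So the diagonal entries have the same property. Since also $\|\bar\zeta\|^2=o(d)$, we can choose $k=k_\varepsilon$ with
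$$
|\Gamma e_k-\gamma e_k|\to0,\qquad \|\bar\zeta_k\|\to0 .
$$

Put $U=(BX)_k/b$. This variable is centred and independent of $\xi$. Up to terms tending to zero in mean square,
$$
(BY)_k=b(U+\xi_k),\qquad \zeta_k=bU-\gamma\xi_k .
$$
The identity $\mathbf E\zeta_k(BY)_k=\mathbf E\bar\zeta_k(BY)_k$ reads
$$
b^2\mathbf EU^2-(\Gamma B)_{kk}=o(1)(1+\mathbf EU^2)^{1/2}.
$$
Hence $\mathbf EU^2\to\gamma/b=1/n$. Testing $\zeta_k$ in the same way against $\exp(is(BY)_k/b)$ gives
$$
\mathbf E(bU-\gamma\xi_k)e^{is(U+\xi_k)}\to0\qquad\text{for every }s\in\mathbb R.
$$

Along a subsequence, $U$ converges in law to a centred variable of variance at most $1/n$. Call its characteristic function $f_n$. By uniform integrability, the last relation becomes $nf_n'f=f_nf'$. Thus $f_n^n=f$ on the largest interval around zero on which $f\ne0$.

If this interval had a finite endpoint $s_0$, we would have $f_n(s_0)=0$ for every $n$. That contradicts $|1-f_n(s_0)|\le s_0^2/(2n)$. So $f=f_n^n$ on $\mathbb R$ for every $n$, which proves assertion 1. □

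### 9.4 Proof of Theorem 2: sufficiency

The Gaussian case follows from Theorem 1. Suppose that $\xi_1$ is infinitely divisible, and that either $\Lambda=0$, or $\Lambda=o(d)$ and C₃ holds.

Fix $0<\eta<1$. Split $\xi_k=\xi_k'+\xi_k''$ into independent centred parts, where $\xi'_k$ contains the Gaussian component and the jumps of size at most $R$. Choose $R$ so that $\operatorname{Var}\xi_k'\ge1-\eta$.

Let $L_k$ be independent Lévy processes, independent of the noise, with $L_k(1)$ distributed as $\xi'_k$. With $P_*$ the projection onto $H_*$, put
$$
g_k=(1-\eta)\Gamma_{kk},\qquad \tau_k=\frac{g_k}{1-g_k},\qquad X^0_k=L_k(\tau_k),\qquad X=P_*X^0 .
$$
Let $\Gamma^0$ be the diagonal part of $\Gamma$. Using $\tau_k\le\Gamma_{kk}/\eta$ and (20), we get
$$
\eta\|X-X^0\|^2\le\operatorname{tr}(I-P_*)\Gamma^0=\operatorname{tr}P_*(\Gamma-\Gamma^0)\le\sqrt{n_*\Lambda}=o(d). \tag{24}
$$
Also
$$
\|BX\|^2\le\sum_k\tau_k(B^2)_{kk}\le(1-\eta)(\rho+\Lambda)+\Lambda/\eta=(1-\eta+o(1))\rho .
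$$
By the variance bound in Lemma 2 and Chebyshev's inequality, $\mathbf P(|BX|^2>\rho)\to0$. So Lemma 2 applies to $X$, and it remains to bound the Bayes risk.

Let $\mathbf P_1$ and $\mathbf P_0$ be the laws of $(X^0,X+\xi)$ and $(X^0,X^0+\xi)$. If $\Lambda=0$, they coincide by (24). Otherwise C₃ and (24) give $\mathrm{KL}(\mathbf P_1,\mathbf P_0)=o(d)$. For any estimator $\widetilde\theta$ and fixed $t>0$, the entropy inequality yields
$$
t\,\mathbf E_1|\widetilde\theta-X^0|^2\ge-\log\mathbf E_0e^{-t|\widetilde\theta-X^0|^2}-o(d), \tag{25}
$$
with a remainder independent of the estimator.

Put $U_k=X_k^0+\xi_k'$. The characteristic exponent of $X_k^0$ is $\tau_k$ times that of $\xi_k'$, so $\mathbf E(X_k^0-g_kU_k)e^{isU_k}=0$ for all $s$. Hence
$$
\mathbf E(X_k^0|U_k)=g_kU_k,\qquad \mathbf E\operatorname{Var}(X_k^0|U_k)=g_k\operatorname{Var}\xi_k'\ge(1-\eta)^2\Gamma_{kk}.
$$

Fix an integer $p\ge2$, and take $p$ conditionally independent copies of $X_k^0$ given $U_k$. Let $A_k$ be the sum of their squared deviations from their average. Then
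$$
\mathbf EA_k\ge(p-1)(1-\eta)^2\Gamma_{kk},\qquad \mathbf EA_k^2\le p^2\,\mathbf E(X_k^0)^4\le Cp^2\Gamma_{kk},
$$
where $C$ depends only on $\eta$ and $R$. Since the average minimizes the sum of squared deviations,
$$
\Big(\mathbf E\big(e^{-t(a-X_k^0)^2}\big|U_k\big)\Big)^p\le\mathbf E\big(e^{-tA_k}\big|U_k\big)\qquad\text{for every }a\in\mathbb R .
$$

In the experiment $\mathbf P_0$, condition on $(U_k,\xi_k'')_{k\le N}$. The estimator is then fixed, and the $X^0_k$ are independent. The last inequality, the independence of the $U_k$ and Jensen's inequality give
$$
\log\mathbf E_0e^{-t|\widetilde\theta-X^0|^2}\le\frac1p\sum_k\log\mathbf Ee^{-tA_k}\le-t\Big(1-\frac1p\Big)(1-\eta)^2d+Ct^2pd .
$$
Insert this in (25), and let $\varepsilon\to0$, $t\to0$ and $p\to\infty$, in this order. In view of (24), the Bayes risk for estimating $X$ from $X+\xi$ is at least $(1-\eta)^2d-o(d)$. Applying Lemma 2 and letting $\eta\to0$ proves efficiency. Together with assertion 1, this gives assertions 2 and 3. □

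## 10 Conclusion

Pinsker's estimator can be efficient for a fixed non-Gaussian noise, even against estimators that know the noise distribution. Under C₁ and C₂, this happens exactly when (9) holds. For independent errors and Sobolev ellipsoids, it can happen only for infinitely divisible laws. Two questions remain open here: the value of the minimax constant when (9) fails, and the form of the general criterion without C₁ and C₂.

## Appendix: Auxiliary results

The first two lemmas apply to both models of Sect. 2.

**Lemma 1** *If $\widehat S$ is efficient, there are bounded centred vectors $X=X_\varepsilon\in H$, independent of $\xi$, such that $\|BX\|^2\le d$ and, in the notation (16), $\|\bar\zeta\|^2=o(d)$.*

*Proof* The priors on the compact set $\varepsilon^{-1}\Theta$ form a weakly compact convex set. For bounded continuous estimators, the integrated risk is continuous and affine in the prior, and convex in the estimator. Under these conditions the minimax theorem of Fan (1953) allows the infimum over estimators and the maximum over priors to be exchanged.

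Bounded continuous functions are dense in $L_2$ of the law of $Y$, so for each prior this infimum is the Bayes risk. Thus some prior has Bayes risk at least $\varepsilon^{-2}\mathcal R^*_\varepsilon=d-o(d)$.

The integrated risk of $\Gamma Y$ is at most $d$. By Pythagoras' theorem, $\|\mathbf E(\theta|Y)-\Gamma Y\|^2=o(d)$. Take $X=P_H(\theta-\mathbf E\theta)$. Then $\bar\zeta$ is obtained from $\mathbf E(\theta|Y)-\Gamma Y$ by projecting and centring, and $\|BX\|^2\le\rho\le d$ by (6). □

**Lemma 2** *Fix $\eta$ and $R$. Let $X=X_\varepsilon\in H_*$ be centred, infinitely divisible and independent of $\xi$. Suppose that its jumps have norm at most $R$, its covariance is at most $I/\eta$, and $\|X\|^2\le d/\eta$. Then, for every contraction $A$,*
$$
\operatorname{Var}|AX|^2\le(2/\eta+R^2)\,\|AX\|^2 .
$$
*If also $\mathbf P(|BX|^2>\rho)\to0$, then*
$$
\varepsilon^{-2}\mathcal R^*_\varepsilon\ge\|X-\mathbf E(X|X+\xi)\|^2-o(d).
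$$

*Proof* Let $\nu_X$ be the Lévy measure of $X$. The first claim follows from the identity
$$
\operatorname{Var}|AX|^2=2|\operatorname{Cov}(AX)|^2+\int|Av|^4\nu_X(dv).
$$
Taking $A=I$, we see that $\mathbf E|X|^4=O(d^2)$ and that the event $\Omega_0=\{|BX|^2\le\rho,\ |X|^2\le2d/\eta\}$ has probability tending to one. On $\Omega_0$ we have $\varepsilon X\in\Theta$, by (6).

Project any estimator of $\theta$ onto the ball of radius $\sqrt{2d/\eta}$ in $H_*$. This does not increase its loss on $\Omega_0$, so the contribution of $\Omega_0$ to the integrated risk is at most the original maximal risk. The contribution of the complement is at most $\mathbf E(4d/\eta+2|X|^2)\mathbf 1_{\Omega_0^c}=o(d)$. □

The last lemma is a form, without restriction on the degree, of the cumulant bound of Schramm and Wein (2022). We include a proof for infinitely divisible vectors.

**Lemma 3** *Let $(\zeta,Y)$ be a centred infinitely divisible vector with bounded jumps. Suppose that the Gaussian covariance of $Y$ is at least $\operatorname{diag}(s_j^2)$, with $s_j>0$. Then*
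$$
\|\mathbf E(\zeta|Y)\|^2\le\sum_{n\ge1}\frac1{n!}\sum_{j_0,\dots,j_n}
\frac{\operatorname{cum}(\zeta_{j_0},Y_{j_1},\dots,Y_{j_n})^2}{s_{j_1}^2\cdots s_{j_n}^2}.
$$

*Proof* The joint characteristic exponent is entire. Differentiate it once in the argument corresponding to $\zeta$, at zero, and expand in the other argument. For every real vector-valued trigonometric polynomial $g$, this gives
$$
\mathbf E\langle\zeta,g(Y)\rangle=\sum_{n\ge1}\frac1{n!}\sum_{\mathbf j}\operatorname{cum}(\zeta_{j_0},Y_{j_1},\dots,Y_{j_n})\ \mathbf E\,\partial_{j_1}\cdots\partial_{j_n}g_{j_0}(Y).
$$
In distribution, $Y=\operatorname{diag}(s_j)Z+Y'$, with $Z$ standard Gaussian and independent of $Y'$. Parseval's identity for the Hermite expansion of $z\mapsto\mathbf Eg(\operatorname{diag}(s_j)z+Y')$, followed by Jensen's inequality, gives
$$
\sum_{n\ge1}\frac1{n!}\sum_{\mathbf j}s_{j_1}^2\cdots s_{j_n}^2\big(\mathbf E\,\partial_{j_1}\cdots\partial_{j_n}g_{j_0}(Y)\big)^2\le\|g(Y)\|^2 .
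$$
Apply the Cauchy–Schwarz inequality and take the supremum over $g$ with $\|g(Y)\|\le1$. Trigonometric polynomials with arbitrary real frequencies are dense in $L_2$ of the law of $Y$, so this supremum equals $\|\mathbf E(\zeta|Y)\|$. □
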